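\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D_{\mathcal G}}
\newcommand{\loss}{\ell_{\mathrm{abs},\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Line Collapse in Contrastive Graph Coloring from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive graph coloring represents vertices by unit vectors, attracting
vertices of equal color and separating the endpoints of each edge. Le, Zhao and
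Weber gave a sharp lower bound for the absolute-value InfoNCE objective and
described its equality cases: color classes lie on lines, and edges join
orthogonal vectors. We give a shorter proof. After rescaling each fraction, the
objective becomes the formula for its own lower bound, except that each neighbor
is counted with a weight of at least one. The bound and its equality cases are
read off together. The identity also shows that the original description needs
one correction: a color class made entirely of isolated vertices need not
collapse. We recover the original statement in every case in which it is true.
As by-products, we find the least dimension in which the bound is attained and
a linear error estimate for embeddings that nearly attain it.
\end{abstract}

\section{Introduction}

A proper coloring partitions the vertices of a graph into independent sets.
Such a partition has a geometric encoding: give each color a coordinate axis and
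place each vertex on the axis of its color. Adjacent vertices then receive
orthogonal vectors. Le, Zhao and Weber~\cite{le2026} train graph neural networks
to produce this encoding, using an InfoNCE-type loss in which the similarity of
two vertices is the absolute value of their inner product. Their main
result~\cite[Thms.~1 and~2]{le2026} justifies this choice of loss. It bounds the
objective below in terms of vertex degrees, shows that orthonormal color
prototypes attain the bound, and identifies equality with line collapse and
edgewise orthogonality.

Their proof, the only one we know, is elementary and has two passes. The first
estimates the positive exponential from above and the negative exponentials from
below. It inserts these estimates into an auxiliary function that decreases in
one argument and increases in the others, and then averages. The second pass
evaluates the prototypes, follows equality back through the estimates, and
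checks the converse. Here we replace both passes by one exact formula.

\subsection{Contribution of this paper}

We are guided by the following question.

\begin{tcolorbox}
Can the objective be written so that its lower bound and all of its equality
cases are visible in the formula itself?
\end{tcolorbox}

It can, and the answer has three parts.
\begin{enumerate}[leftmargin=1.5em]
\item We write the objective as a strictly increasing function of nonnegative
\emph{defects}, whose value at zero is the bound. This proves the bound, the
characterization and attainment in one paragraph (Thm.~\ref{thm:main}). No
exponential is estimated, no chain of inequalities has to be reversed, and the
only outside fact used is the Cauchy--Schwarz inequality.
\item We determine exactly when the characterization holds as originally stated
(Cor.~\ref{cor:original}). The exceptions come from isolated vertices, and our
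proof covers them without a case distinction. We also recover the result for
optimal colorings (Cor.~\ref{cor:optimal}).
\item The same formula gives the exact dimension needed for equality
(Prop.~\ref{prop:dimension}) and quantitative collapse near equality
(Prop.~\ref{prop:stability}). Neither is needed for the main theorem.
\end{enumerate}

\subsection{Related works}

The objective, the lower bound and the line-prototype description are due
to~\cite{le2026}. Encoding edges by orthogonality goes back, up to taking
complements, to Lov\'asz~\cite{lovasz1979}. The least dimension of such an
encoding is the orthogonality dimension; see~\cite{haviv2019}.

The algebraic device we use is standard. Sohn's $N$-pair loss~\cite{sohn2016}
is written in terms of differences between negative and positive similarities,
as are the losses of Arora et al.~\cite{arora2019}. Jiang et
al.~\cite{jiang2023} treat general convex, coordinatewise nondecreasing functions
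of these differences. Our defects are the same differences shifted by one. In
their signed setting the lower bound is proved with Jensen's inequality. With
absolute values all defects can vanish simultaneously, so convexity plays no
role.

Line collapse is a relative of neural collapse~\cite{papyan2020}, which Graf et
al.~\cite{graf2021} established for the supervised contrastive loss. The closest
result in that literature is by Kini et al.~\cite{kini2023}, who show that
entrywise nonnegative features lead to an orthogonal frame. They combine
Jensen's inequality with the fact that similarities lie in $[0,1]$. That range
is also the geometric input in~\cite{le2026} and here.

\section{Setup}

We work in the model of~\cite{le2026}. Let $\D$ be a finitely supported
distribution on simple graphs $G=([n_G],E_G)$ with $n_G\ge1$. Every graph $G$
below belongs to its support, and $\N_G(v)$ denotes the neighborhood of $v$. A
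\emph{proper coloring rule} $c$ chooses a proper coloring
$c_G:[n_G]\to[k_{\max}]$ of each graph, where $k_{\max}$ is the largest number
of colors used on any one graph. Its color classes are the nonempty sets
$V_i(G)=c_G^{-1}(i)$. An \emph{embedding function} $f$ chooses an arbitrary unit
vector $[f(G)]_v\in\R^d$ for each vertex of each graph. When $G$ is understood,
we abbreviate
\[
h_v:=[f(G)]_v,\qquad s_{vw}:=|\ip{h_v}{h_w}|.
\]
By Cauchy--Schwarz, $s_{vw}\in[0,1]$, and $s_{vw}=1$ exactly when $h_w=\pm h_v$.

\medskip\noindent
\textbf{Absolute-value InfoNCE.}
Draw $G\sim\D$, then a uniform vertex $v$ of $G$, then a uniform vertex $w$ from
the color class of $v$, with $w=v$ allowed. We write $\E$ for this finite
average, in which every admissible $(G,v,w)$ has positive weight. At temperature
$\tau>0$ the population objective is
\begin{equation}\label{eq:loss}
\loss(f,c):=-\E\left[
\frac{e^{s_{vw}/\tau}}{e^{s_{vw}/\tau}+\sum_{u\in\N_G(v)}e^{s_{vu}/\tau}}
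\right].
\end{equation}
As in~\cite{le2026}, no logarithm is applied to the fraction.

\medskip\noindent
\textbf{Defects.}
A \emph{triple} $(v,w,u)$ of $G$ consists of a vertex $v$, a vertex $w$ of the
same color, and a neighbor $u$ of $v$. Its \emph{defect} is the following sum of
two nonnegative numbers:
\[
\delta_{vwu}:=(1-s_{vw})+s_{vu}.
\]

\section{Global minima of the absolute-value InfoNCE loss}\label{sec:minima}

We state the bound and its equality cases as one theorem, since they have one
proof. All proofs for this section appear in Appendix~\ref{app:minima}.

\begin{theorem}\label{thm:main}
Let $c$ be a proper coloring rule, let $\tau>0$, and let $f$ be an embedding
function in any dimension $d$. Then
\begin{equation}\label{eq:bound}
\loss(f,c)\ \ge\ -\E\left[\frac{e^{1/\tau}}{e^{1/\tau}+|\N_G(v)|}\right].
\end{equation}
Equality holds if and only if, on every graph in the support,
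\begin{enumerate}
\item[\textup{(L)}] each color class containing a non-isolated vertex lies on a
line through the origin, and
\item[\textup{(O)}] the endpoints of each edge have orthogonal vectors.
\end{enumerate}
In particular, if $d\ge k_{\max}$, then $[f(G)]_v=q_{c_G(v)}$ attains the bound
for any orthonormal $q_1,\dots,q_{k_{\max}}\in\R^d$.
\end{theorem}

The idea is that \eqref{eq:loss} is the right side of \eqref{eq:bound} with each
neighbor $u$ counted with weight $e^{\delta_{vwu}/\tau}$ instead of $1$.
Equality means that no neighbor carries extra weight.

Inequality \eqref{eq:bound} is~\cite[Thm.~1]{le2026}. The characterization
in~\cite[Thm.~2]{le2026} assumes $d\ge k_{\max}$ and requires \emph{every} color
class to lie on a line. To compare the two statements, call a class
\emph{degenerate} if it has at least two vertices and all of them are isolated.

\begin{corollary}\label{cor:original}
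If $d=1$ or no class is degenerate, then equality in \eqref{eq:bound} holds if
and only if, on every graph in the support, $s_{vw}=1$ for all same-color pairs
and $s_{vu}=0$ for all edges. If some class is degenerate and
$d\ge\max\{2,k_{\max}\}$, then equality is attained by an embedding function for
which that class does not lie on a line.
\end{corollary}

Thus Thm.~\ref{thm:main} gives the original characterization whenever it is
true. The smallest exception has two vertices of one color and no edges. Both
sides of \eqref{eq:bound} then equal $-1$, whatever the two vectors are.

\begin{remark}
The exception enters the original proof when equality is followed backward. That
step needs $-A/(A+B_1+\dots+B_m)$ to decrease strictly in $A$, where $m$ is the
degree of $v$. For $m=0$ the function is constant. In our formulation an
isolated vertex is simply not the first entry of any triple.
\end{remark}

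For optimal colorings the exception can occur only on edgeless graphs. This
gives the corrected form of~\cite[Cor.~1]{le2026}.

\begin{corollary}\label{cor:optimal}
Suppose that each $c_G$ uses exactly $\chi(G)$ colors and that
$d\ge\max_G\chi(G)$. Then $f$ minimizes $\loss(\cdot,c)$ if and only if, for
every $G$ with at least one edge, there are orthonormal vectors $q_{G,i}$, one
per color used, and signs $\sigma_{G,v}\in\{\pm1\}$ with
$[f(G)]_v=\sigma_{G,v}\,q_{G,c_G(v)}$ for all $v$.
\end{corollary}

\section{Embedding dimension and approximate collapse}\label{sec:further}

The previous section describes equality and guarantees it when $d\ge k_{\max}$.
We next ask how far $d$ can be lowered, and what remains true when equality is
only approximate. The proofs are in Appendix~\ref{app:further}.

The quotient graph $Q_c(G)$ has one vertex per color class, with two classes
adjacent when an edge of $G$ joins them. The orthogonality dimension $\xi(H)$ of
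a graph $H$ is the least $d$ for which its vertices can be assigned unit vectors
in $\R^d$ that are orthogonal across every edge.

\begin{proposition}[Exact dimension]\label{prop:dimension}
The bound \eqref{eq:bound} is attained in $\R^d$ if and only if
$d\ge\max_G\xi(Q_c(G))$.
\end{proposition}

For example, a path whose vertices all have different colors needs only two
dimensions, however long it is. An optimal coloring has a complete quotient
graph and needs exactly $\chi(G)$ dimensions.

\begin{proposition}[Approximate collapse]\label{prop:stability}
Let $\D$ be concentrated on one graph with $n$ vertices and maximum degree
$\Delta\ge1$. Let $\gamma$ be the left side of \eqref{eq:bound} minus the right
side, and let $\varepsilon$ be the largest value of $\max\{1-s_{vw},s_{vu}\}$
over all triples. With $\lambda=e^{1/\tau}$,
\[
2\tau\gamma\ \le\ \varepsilon\ \le\
\frac{2\tau n^2(\lambda+\Delta)^2}{\lambda}\,\gamma .
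\]
\end{proposition}

For a fixed graph and temperature, the loss gap is therefore comparable to the
worst violation of (L) and (O). In particular, a small gap supplies the edgewise
near-orthogonality assumed in the Lov\'asz certificate of~\cite[Lem.~2]{le2026}.

\section{Discussion and Conclusion}

The absolute-value objective depends on an embedding only through its defects,
and it increases strictly with each of them. This one observation yields the
lower bound, the line-prototype geometry and the exception at isolated vertices.

\medskip\noindent
\textbf{Limitations and future work.}
The original proof was already short, and both proofs rest on monotonicity and
on similarities lying in $[0,1]$. Our simplification is a change of variables
that merges its two kinds of estimate and its two passes; it is not a new
technique. We do not revisit the separate results of~\cite{le2026} on stationary
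points and training dynamics. We also treat embeddings as free variables, so we
make no claim that a given network can realize a minimizer. Below the dimension
in Prop.~\ref{prop:dimension} the defects cannot all vanish, and describing the
minimizers there will require more than monotonicity.

\appendix

\section{Proofs for the global minima section}\label{app:minima}

The first proof below is the entire argument for the main theorem. The other two
translate its conclusion into the forms stated in~\cite{le2026}.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Multiply the numerator and denominator in \eqref{eq:loss} by
$e^{(1-s_{vw})/\tau}$ to get
\begin{equation}\label{eq:identity}
\loss(f,c)=-\E\left[
\frac{e^{1/\tau}}{e^{1/\tau}+\sum_{u\in\N_G(v)}e^{\delta_{vwu}/\tau}}
\right].
\end{equation}
This expression increases strictly in each defect and is the right side of
\eqref{eq:bound} when all defects are zero. Defects are nonnegative, so
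\eqref{eq:bound} holds, with equality exactly when they all vanish, that is, when
$h_w=\pm h_v$ and $h_u\perp h_v$ for every triple. These are conditions (L) and
(O), because a choice of $u$ exists exactly when $v$ is non-isolated and the
choice $w=v$ is always available. Orthonormal prototypes satisfy (L) by
construction and (O) because $c_G$ is proper.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:original}]
A class not covered by (L) is a singleton or is degenerate. A singleton lies on
a line, and so does any class when $d=1$. This proves the first assertion. For
the second, start from orthonormal prototypes and move one vertex of a degenerate
class to a unit vector orthogonal to its prototype. Conditions (L) and (O) do not
involve this vertex, so equality still holds, while the class now spans a plane.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:optimal}]
Here $d\ge k_{\max}$, so the minimizers are exactly the embedding functions
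satisfying (L) and (O). Both conditions are vacuous on edgeless graphs. Any other
$G$ has at least two color classes. As observed in~\cite{le2026}, every two of
them are joined by an edge, since otherwise merging them would save a color.
Hence (L) says that every class lies on a line, and (O) then says that these
lines are pairwise orthogonal. Choosing a unit vector on each line gives the
stated form, which conversely satisfies (L) and (O).
\end{proof}

\section{Proofs for embedding dimension and approximate collapse}
\label{app:further}

We first apply the equality conditions to the quotient graph. We then return to
\eqref{eq:identity} and evaluate it at nonzero defects.

\begin{proof}[Proof of Prop.~\ref{prop:dimension}]
Suppose that $f$ attains the bound. Fix $G$ and let $q_i$ be the vector of any
one vertex of color $i$. If an edge $vu$ joins classes $i$ and $j$, then (L)
gives $q_i=\pm h_v$ and $q_j=\pm h_u$, and (O) gives $q_i\perp q_j$. Thus
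$d\ge\xi(Q_c(G))$. Conversely, suppose that this inequality holds for every $G$.
Choose unit vectors $q_{G,i}\in\R^d$ that are orthogonal across the edges of
$Q_c(G)$. Then $[f(G)]_v=q_{G,c_G(v)}$ satisfies (L) and (O).
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:stability}]
Regard the right side of \eqref{eq:identity} as an increasing function of
independent real variables $\delta_{vwu}$. The comparison values below need not
come from an embedding.

Every defect is at most $2\varepsilon$, so raise them all to $2\varepsilon$. For
$D\ge0$, the function $t\mapsto-\lambda/(\lambda+De^{t/\tau})$ has derivative
\[
\frac{\lambda De^{t/\tau}}{\tau(\lambda+De^{t/\tau})^2}\le\frac1{4\tau}.
\]
Applying this on $[0,2\varepsilon]$ with $D=|\N_G(v)|$ and averaging gives
$\gamma\le\varepsilon/(2\tau)$.

Some triple $(v,w,u)$ has defect at least $\varepsilon$. Lower this defect to
$\varepsilon$ and all others to zero. Only the summand indexed by $(v,w)$ now
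differs from its value in the bound, and its weight is at least $1/n^2$. Put
$D=|\N_G(v)|$ and $x=e^{\varepsilon/\tau}-1$. Since $0\le\varepsilon\le1$, we
have $\varepsilon/\tau\le x\le\lambda$. Therefore
\[
\gamma\ge\frac1{n^2}\left(\frac{\lambda}{\lambda+D}
-\frac{\lambda}{\lambda+D+x}\right)
=\frac{\lambda x}{n^2(\lambda+D)(\lambda+D+x)}
\ge\frac{\lambda\varepsilon}{2\tau n^2(\lambda+\Delta)^2}.
\qedhere
\]
\end{proof}

\end{document}
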